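# Line Graph Limits of Preferential Attachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphon mixture, the hubs of a sparse network are described by a disjoint clique graphon $U$. We ask which graphons $U$ preferential attachment can produce as limits of line graphs. The classical rules give $U=0$ (no hubs) or $U=1$ (one node takes almost every edge). We find a third phase, in which infinitely many nodes have linear degree, and we give a necessary and sufficient condition for it that covers every attachment function. For nondecreasing attachment functions we prove that there is no fourth phase. In the new phase the shares of the hubs are random, but their sum is an explicit constant less than one, and their decay is given by the tail of the degree distribution.

## 1 Introduction

A sparse graph sequence converges to the zero graphon, so the usual limit says nothing about its structure. Its line graphs can retain more information. Call a node a *hub* if it receives a positive limiting share of the edges. Each hub becomes a large clique in the line graph, and every limit of line graphs is a union of disjoint cliques (Janson 2016).

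Kandanaarachchi and Ong (2025) turn this into a model of social networks. Their graphon mixtures join a dense graph to a collection of stars drawn from a disjoint clique graphon $U$, which may have finitely or infinitely many cliques. They predict the top degrees by linear extrapolation, and they estimate $U$ with an accuracy that depends on how fast the clique sizes decay. In their model, $U$ is an input.

It is natural to ask whether a growing network can produce such a graphon by itself. The standard explanation for high degrees is preferential attachment, in which a node that has received $k$ edges attracts new ones in proportion to a weight $f(k)$. The familiar cases are discouraging. Linear weights give $U=0$, and superlinear powers give $U=1$ (Kandanaarachchi and Ong 2024). Neither allows two hubs to coexist.

We show that coexistence is possible, and that it always takes the same form. If the limit has two hubs, then it has infinitely many, and together they hold a deterministic proportion of the edges strictly between zero and one.

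We make three contributions. (1) Among all positive functions $f$, we characterize those whose line graph limit has more than one clique, and for nondecreasing $f$ we classify all possible limits. (2) Whenever $f(k)/k$ has a limit in $[0,\infty]$, we find the exact threshold for a sublinear maximum degree, including the critical case. (3) In the new phase, we determine the total size and the decay of the cliques of $U$. The results allow any fixed number of edges per new node. The proofs are in the Appendix.

## 2 Limits of line graphs and attachment rules

**Definition 2.1 (Preferential attachment).** Fix an integer $r\ge1$ and a function $f:\{0,1,2,\dots\}\to(0,\infty)$. The graph $G_1$ is a single node. To form $G_{n+1}$, node $n+1$ sends $r$ edges, one after another, to nodes in $\{1,\dots,n\}$. Each edge chooses $v$ with probability proportional to $f(k)$, where $k$ is the current in-degree of $v$.

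Parallel edges are kept, so $G_n$ has $m_n=r(n-1)$ edges. For $r=1$ it is a tree. We write $D_v(n)$ for the in-degree of $v$ and $D_{(k)}(n)$ for the $k$th largest in-degree. Degree and in-degree differ by at most $r$. The *share* of $v$ is $D_v(n)/m_n$.

### 2.1 Line graph limits are limits of shares

The line graph $L(G)$ has a vertex for each edge of $G$, and two such vertices are adjacent when the edges have a common endpoint. Graphon convergence is in the cut metric.

**Definition 2.2 (Mass-partition).** A mass-partition is a sequence $\boldsymbol p$ with $p_1\ge p_2\ge\dots\ge0$ and $\sum_k p_k\le1$. Its disjoint clique graphon is $U_{\boldsymbol p}=\sum_k\mathbf 1_{A_k\times A_k}$, where the sets $A_k\subseteq[0,1]$ are disjoint and have measures $p_k$.

Thus $U_{\boldsymbol p}=0$ when $p_1=0$, and $U_{\boldsymbol p}=1$ when $p_1=1$.

**Lemma 2.3.** *Every limit of $L(G_n)$ has the form $U_{\boldsymbol p}$. Moreover, $L(G_n)\to U_{\boldsymbol p}$ if and only if $D_{(k)}(n)/m_n\to p_k$ for every $k$.*

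Our criteria use the quantities
$$
q_k(\lambda)=\prod_{i=0}^{k-1}\frac{f(i)}{f(i)+\lambda},\qquad
\Lambda(\lambda)=\sum_{k\ge1}q_k(\lambda),\qquad
H(k)=\sum_{i<k}\frac1{f(i)},\qquad
V(k)=\sum_{i\ge k}\frac1{f(i)^2}.
$$
A *Malthusian parameter* is a solution $\lambda>0$ of $\Lambda(\lambda)=r$. When $H(\infty)=\infty$, we define the *growth function* $g:[0,\infty)\to[1,\infty)$ by $g(H(k))=k+1$ and linear interpolation.

### 2.2 Related work

Barabási and Albert (1999) proposed linear weights, and Krapivsky and Redner (2001) studied nonlinear ones. For trees, Rudas, Tóth and Valkó (2007) found the limiting degree distribution under the assumption that $1<\Lambda(\lambda)<\infty$ for some $\lambda$. Oliveira and Spencer (2005) and Sethuraman and Venkataramani (2019) described superlinear rules in which a single node takes over. Our new phase lies between these theories: there is no Malthusian parameter, and yet every degree tends to infinity.

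Another line of work asks whether the node of largest degree is eventually fixed (Dereich and Mörters 2009, Galashin 2016, Banerjee and Bhamidi 2021). The condition $V(0)<\infty$ and the martingale that we use with it are standard there. General weights can behave irregularly. Iyer (2026) gives a counterexample to persistence of the leading node, and Galganov and Ilienko (2026) give weights for which the associated branching process explodes while all degrees stay finite.

Edges can also condense on high-degree nodes through other mechanisms. With random fitnesses (Borgs et al. 2007), the condensate need not contain any node of linear degree (Dereich, Mailler and Mörters 2017). In the simply generated trees of Jonsson and Stefánsson (2011), it sits on one node. Random friend trees have many hubs (Addario-Berry et al. 2024), but their rule uses the degrees of neighbours. To our knowledge, coexisting hubs of linear degree have not previously been established in the model of Definition 2.1.

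We use the classical exponential embedding (see Athreya, Ghosh and Sethuraman 2008 for several edges per node). Condition (C3) below is a subexponentiality condition of the kind studied by Chover, Ney and Wainger (1973). The truncated exponential weights in Proposition B.4 are adapted from Foss and Korshunov (2007) and Denisov, Foss and Korshunov (2008).

## 3 Three phases of preferential attachment

### 3.1 The threshold for linear degrees

**Theorem 3.1.** *Suppose that $f(k)/k\to\alpha\in[0,\infty]$.*

1. *If a Malthusian parameter exists, then almost surely $D_{(1)}(n)/m_n\to0$, and so $L(G_n)\to0$.*
2. *If none exists, then almost surely $\limsup_n D_{(1)}(n)/m_n>0$. For $\alpha=\infty$ this upper limit equals $1$.*

*A Malthusian parameter always exists for $\alpha=0$ and never exists for $\alpha=\infty$. For $0<\alpha<\infty$, it exists exactly when $\Lambda(\alpha)\ge r$.*

### 3.2 Rules with more than one hub

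We now drop every assumption on $f$.

**Definition 3.2 (Many-hub condition).** The pair $(f,r)$ satisfies the many-hub condition if the following hold for some $\alpha\in(0,\infty)$.

- **(C1)** $H(\infty)=\infty$, $V(0)<\infty$, and $g(t+s)/g(t)\to e^{\alpha s}$ as $t\to\infty$, for every $s$.
- **(C2)** $\rho:=\Lambda(\alpha)/r<1$.
- **(C3)** $\displaystyle\lim_{A\to\infty}\limsup_{t\to\infty}\frac1{g(t)}\int_A^{t-A}g(s)g(t-s)\,ds=0$.

Condition (C1) holds whenever $f(k)/k\to\alpha$, and for nondecreasing $f$ the two are equivalent (Lemma A.2). Condition (C2) says that nodes of bounded degree cannot absorb all the edges. Condition (C3) says that nodes of intermediate age absorb a negligible proportion.

**Theorem 3.3.** *For every positive function $f$ and every $r\ge1$, the following are equivalent.*

1. *With positive probability, $L(G_n)$ converges to a graphon $U_{\boldsymbol p}$ with $p_2>0$.*
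2. *The many-hub condition holds.*
3. *Almost surely, $L(G_n)$ converges to a graphon $U_{\boldsymbol p}$ with $p_1>p_2>\dots>0$.*

*In this case, almost surely,*
$$\sum_{k\ge1}p_k=1-\rho\in(0,1).$$

In particular, no attachment function produces exactly $k$ cliques for any finite $k\ge2$. Nor does any produce a mass-partition of sum one other than $(1,0,0,\dots)$.

### 3.3 Rules with a single hub

Theorem 3.3 leaves open the possibility of one hub that holds only part of the edges. This cannot happen if larger degrees are at least as attractive as smaller ones.

**Theorem 3.4 (Three phases).** *Let $f$ be nondecreasing. Almost surely, if $L(G_n)$ converges, then its limit is one of the following:*

1. *$U=0$;*
2. *a graphon with infinitely many cliques, of total size $1-\rho\in(0,1)$;*
3. *$U=1$.*

*For given $f$ and $r$, at most one of these outcomes has positive probability. The second occurs exactly when $f(k)/k\to\alpha\in(0,\infty)$ and (C2) and (C3) hold.*

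The last phase begins well before the superlinear powers. The next result covers $k(\log k)^\gamma$ for every $\gamma>0$, including the range $\gamma\le1$ in which $\sum_k 1/f(k)=\infty$.

**Proposition 3.5.** *Suppose that $\phi(k)=f(k)/k$ is eventually nondecreasing and that $\liminf_k\phi(k^2)/\phi(k)>1$. Then $L(G_n)\to1$ almost surely.*

## 4 The top-$k$ degrees in the many-hub phase

In this section and the next, we assume the many-hub condition and write $q_k=q_k(\alpha)$.

**Theorem 4.1.** *The ratio $p_1/p_2$ has a continuous distribution, so the limit graphon is random. Almost surely:*

1. *For each $k$, the node of $k$th largest degree is eventually fixed, and $D_{(k)}(n)/n\to rp_k$.*
2. *For each $k$, we have $\#\{v:D_v(n)\ge k\}/n\to q_k$.*
3. *As $k\to\infty$, we have $rp_k/q_k\to1$.*

The two ends of the degree sequence therefore mirror each other:
$$
\lim_{k\to\infty}\lim_{n\to\infty}\frac{k\text{th largest in-degree of }G_n}{\text{number of nodes of }G_n\text{ with in-degree at least }k}=1 .
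$$
Although the clique sizes are random, no random constant remains in their asymptotics.

## 5 Estimating $U$

By Theorem 4.1, the linear extrapolation of a top degree used by Kandanaarachchi and Ong (2025) has vanishing relative error in this phase. Their estimate of the mass-partition divides each top degree by the sum of the top $k_n$ degrees. We can identify its limit for a wide range of cutoffs $k_n$.

**Corollary 5.1.** *Almost surely, for every sequence $k_n\to\infty$ with $k_n=o(n)$ and every $j$,*
$$
\frac1{m_n}\sum_{k\le k_n}D_{(k)}(n)\to1-\rho,
\qquad
\frac{D_{(j)}(n)}{\sum_{k\le k_n}D_{(k)}(n)}\to\frac{p_j}{1-\rho}.
$$
*Moreover, $\sum_{j>k}p_j\sim r^{-1}\sum_{j>k}q_j$, and this is a slowly varying function of $k$.*

The estimate thus recovers the mass-partition rescaled to have sum one. The mass beyond the first $k$ hubs decays more slowly than every power of $k$, but its asymptotic value is determined by the limiting degree distribution.

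## 6 Examples

### 6.1 A phase diagram

For $a>0$, $\beta\ge0$, $b>e^\beta$ and $\gamma\in\mathbb R$, let
$$f(k)=(k+a)\,\bigl(\log(k+b)\bigr)^{\gamma}\Bigl(1-\frac{\beta}{\log(k+b)}\Bigr).$$
The line graphs converge almost surely throughout this family. In the table, $a_c\in(0,\infty)$ depends on $\beta$, $b$ and $r$.

| Parameters | Limit of $L(G_n)$ |
|---|---|
| $\gamma<0$ | $0$ |
| $\gamma=0$, $\beta\le1$ | $0$ |
| $\gamma=0$, $\beta>1$, $a\ge a_c$ | $0$ |
| $\gamma=0$, $\beta>1$, $a<a_c$ | infinitely many cliques, with $p_k\sim C/(k\log^\beta k)$ |
| $\gamma>0$ | $1$ |

The first and last rows follow from Theorem 3.1 and Proposition 3.5. For $\gamma=0$ we have $\alpha=1$ and $H(k)=\log k+\beta\log\log k+c+o(1)$. Hence $g(t)\sim C_1e^tt^{-\beta}$ and $q_k\sim C_2/(k\log^\beta k)$. If $\beta\le1$, then $\rho=\infty$. If $\beta>1$, then (C3) holds, because
$$\int_A^{t-A}s^{-\beta}(t-s)^{-\beta}\,ds\le2^{\beta+1}t^{-\beta}\int_A^\infty s^{-\beta}\,ds.$$
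In that case $\rho$ increases strictly and continuously from $0$ to $\infty$ with $a$, and $a_c$ is the point where $\rho=1$. Every total hub share in $(0,1)$ is therefore attained by an increasing attachment function.

### 6.2 Condition (C3) is not automatic

Choose a sufficiently sparse sequence $s_j\to\infty$. Let $h(t)=t^{-2}$, with the following changes. On $[s_j,2s_j]$ put $h(t)=s_j^{-2}e^{-(t-s_j)/\sqrt{s_j}}$, and then keep $h$ constant until it meets $t^{-2}$ again.

Define $H(k)$ for large $k$ by $e^{H(k)}h(H(k))=k+1$. Since $(\log h)'\to0$, the corresponding weights satisfy $f(k)/k\to1$, and $g(t)\sim e^th(t)$. Since $h$ is integrable at infinity, $\Lambda(1)<\infty$ by Lemma B.1. Lowering $f(0)$ makes $\rho<1$ and changes $g$ only by an asymptotically constant factor.

However, $h(s_j)^2/h(2s_j)\to\infty$, so (C3) fails. By Theorem 3.1, Proposition B.5 and Lemma D.1, the line graphs almost surely do not converge.

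## 7 Conclusions

Preferential attachment can produce a nontrivial graphon $U$ with no fitnesses or other input. When it produces more than one hub, $U$ has infinitely many cliques of deterministic total size, and their sizes follow the tail of the degree distribution. Limits with finitely many hubs, other than zero or one, require a different mechanism.

We do not know whether Theorem 3.4 holds without monotonicity. We have also given only a sufficient condition for convergence to $U=1$. An exact criterion for that phase remains open.

---

## Appendix A. Background: the embedding in continuous time

The letters $c$ and $C$ denote positive constants that may change from line to line. In pathwise estimates they may depend on the realization.

**Proof of Lemma 2.3.** Join two edges of $G_n$ when they point to the same node. This gives a disjoint union of cliques of sizes $D_v(n)$. It differs from $L(G_n)$ in at most $\sum_v r(r+D_v(n))=O(n)$ pairs, so the two sequences have the same limits. By Janson (2016, Theorem 7.5), disjoint clique graphs of growing order converge exactly when their ranked component proportions converge coordinatewise to some $\boldsymbol p$, and the limit is then $U_{\boldsymbol p}$. ∎

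Let $E_{v,i}$, for $v\ge1$ and $i\ge0$, be independent exponential variables of mean one. The *clock* of node $v$ is
$$T_v(k)=\sum_{i<k}\frac{E_{v,i}}{f(i)},\qquad \xi_v(s)=\#\{k\ge1:T_v(k)\le s\}.$$
We omit the subscript for a generic clock. Put $\tau_1=0$, and let the birth time $\tau_{n+1}$ be the time of the $rn$th jump of $\sum_{v\le n}\xi_v(t-\tau_v)$.

By lack of memory, each jump falls on a node with probability proportional to its current weight. We may therefore take $D_v(n)=\xi_v(\tau_n-\tau_v)$. With $N(t)=\#\{v:\tau_v\le t\}$ and $\tau_\infty=\lim_n\tau_n$,
$$r(N(t)-1)\le\sum_{v\le N(t)}\xi_v(t-\tau_v)<rN(t)\qquad(t<\tau_\infty).\tag{1}$$

Almost surely, $T(\infty)$ is infinite exactly when $H(\infty)$ is. Also $\mathbb E e^{-\theta T(k)}=q_k(\theta)$. From $x-x^2/2\le\log(1+x)\le x$ we get, for $i\ge k$,
$$e^{-\theta(H(i)-H(k))}\le \frac{q_i(\theta)}{q_k(\theta)}\le e^{-\theta(H(i)-H(k))+\theta^2V(k)/2}.\tag{2}$$

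If $V(0)<\infty$, the martingale $T_v(k)-H(k)$ converges almost surely to a limit $M_v$. We put
$$Z_v=\tau_v+M_v.$$
Node $v$ thus reaches in-degree $k$ at time $H(k)+Z_v+o(1)$. The variable $M_v$ has no atoms and is independent of the earlier clocks, which determine $\tau_v$. Hence $Z_v-Z_u$ has no atoms for $u\ne v$.

**Lemma A.1.** *Let $w_1\ge w_2\ge\dots\ge0$.*

1. *If $|\sum_{v\le j}X_v|\le\delta j$ for all $j\ge J$, then $|\sum_{a<v\le b}X_vw_v|\le2\delta\sum_{v\le b}w_v$ whenever $J\le a<b$.*
2. *For nonnegative i.i.d. variables $Y_v$, put $Y^*=\sup_j j^{-1}\sum_{v\le j}Y_v$. Then $\sum_vY_vw_v\le Y^*\sum_vw_v$ and $P(Y^*>y)\le\mathbb EY_1/y$.*

*Proof.* Summation by parts bounds the first sum by $\delta(2aw_{a+1}+\sum_{a<v\le b}w_v)$. It also gives the first claim of part 2. The last claim is the maximal inequality for the reverse martingale of averages. ∎

**Lemma A.2.** *If $f(k)/k\to\alpha\in(0,\infty)$, then (C1) holds. The converse holds for nondecreasing $f$.*

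*Proof.* Since $g$ is increasing, the limit in (C1) is equivalent to
$$H(\lfloor xk\rfloor)-H(k)\to\alpha^{-1}\log x\qquad\text{for all }x>0.\tag{3}$$
If $f(k)\sim\alpha k$, then (3) holds, $H(\infty)=\infty$ and $V(0)<\infty$. If $f$ is nondecreasing, the left side of (3) is at most $(\lfloor xk\rfloor-k)/f(k)$. Letting $x\downarrow1$ and $x\uparrow1$ gives $f(k)/k\to\alpha$. ∎

## Appendix B. A pathwise renewal equation

Throughout this appendix we assume (C1), and we allow any value $\rho=\Lambda(\alpha)/r\in(0,\infty]$. Let $\mu(s)=\mathbb E\xi(s)$, so that $\int_0^\infty e^{-\lambda s}\mu(ds)=\Lambda(\lambda)$.

**Lemma B.1.** *Almost surely $\xi(s)/g(s)\to e^{-\alpha M}$, and $\sup_s\xi(s)/g(s)$ is integrable. The constant $\kappa=\mathbb Ee^{-\alpha M}$ is finite, and*
$$\mu(s)\sim\kappa g(s),\qquad q_k(\alpha)\sim\kappa e^{-\alpha H(k)}.$$

*Proof.* Let $\bar M=\sup_k(H(k)-T(k))$. By (2), the submartingale $e^{\theta(H(k)-T(k))}$ has bounded means for every $\theta>0$. Doob's inequality gives $\mathbb Ee^{\theta\bar M}<\infty$ for every $\theta>0$.

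Condition (C1) implies $g(t+s)\le Ce^{Cs}g(t)$ for $s,t\ge0$. Therefore $\xi(s)\le g(s+\bar M)\le Ce^{C\bar M}g(s)$. Since $1/f(k)\to0$, we have $H(\xi(s))=s-M+o(1)$, which gives the almost sure limit. Dominated convergence gives the two asymptotic formulas. ∎

It follows that $\mu$ is continuous, with $\mu(0)=0$, $\mu\le Cg$ and $g\le C(1+\mu)$. Also $t^{-1}\log\mu(t)\to\alpha$, so
$$\Lambda(\lambda)<\infty\text{ for }\lambda>\alpha,\qquad\Lambda(\lambda)=\infty\text{ for }\lambda<\alpha.\tag{4}$$

Moreover, $\tau_\infty=\infty$ almost surely. Indeed, choose $\delta>0$ with $\mu(\delta)<r$. If $\tau_\infty<\infty$, then $r(n-1)\le O(1)+\sum_{v\le n}\xi_v(\delta)$, which contradicts the strong law.

The ages of the nodes depend on the clocks, but they always decrease with the node label. We therefore prove a law of large numbers that holds for all decreasing sequences of ages at once.

**Lemma B.2.** *Almost surely, for every $\varepsilon>0$ there is $J_0$ such that*
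$$\Bigl|\sum_{J<v\le n}\bigl(\xi_v(s_v)-\mu(s_v)\bigr)\Bigr|\le\varepsilon\sum_{v\le n}g(s_v)$$
*for all $n\ge J\ge J_0$ and all $s_1\ge\dots\ge s_n\ge0$.*

*Proof.* Put $X_v(s)=(\xi_v(s)-\mu(s))/g(s)$ and $X_v(\infty)=e^{-\alpha M_v}-\kappa$. This process is centred, has an integrable supremum in absolute value, and is almost surely continuous at each fixed $s\in[0,\infty]$. By dominated convergence and compactness, $[0,\infty]$ splits into finitely many intervals $I_1,\dots,I_B$ such that
$$\mathbb E\sup_{I_b}X\le\varepsilon/2,\qquad\mathbb E\inf_{I_b}X\ge-\varepsilon/2.$$

Centre the $2B$ i.i.d. sequences $(\sup_{I_b}X_v)_v$ and $(\inf_{I_b}X_v)_v$. By the strong law, they satisfy the hypothesis of Lemma A.1(1) with $\delta=\varepsilon/(4B)$ for all large $J$. The labels $v>J$ with $s_v\in I_b$ form an interval of integers. Apply that lemma on each such interval, with $w_v=g(s_v)$, and add the bounds. ∎

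Define
$$S_A=\sum_{\tau_v\le A}e^{-\alpha Z_v},\qquad S=\sum_{v}e^{-\alpha Z_v},\qquad N_A(t)=\#\{v:A<\tau_v\le t\},$$
$$F_A(t)=\sum_{A<\tau_v\le t}\mu(t-\tau_v)=\int_0^{t}N_A(t-s)\,\mu(ds).$$

**Proposition B.3.** *Almost surely, $g(t)=O(N(t))$ and*
$$\lim_{J\to\infty}\limsup_{t\to\infty}\ \sup_{v>J}\frac{\xi_v(t-\tau_v)}{N(t)}=0.\tag{5}$$
*Moreover, almost surely, for every $\varepsilon>0$ and every sufficiently large $A$,*
$$|rN(t)-S_A\,g(t)-F_A(t)|\le\varepsilon N(t)\qquad\text{for all large }t.\tag{6}$$

*Proof.* The first claim follows from $rN(t)\ge\xi_1(t)$. Put $\Phi(t)=\sum_{v\le N(t)}g(t-\tau_v)$, and apply Lemma B.2 with $J=N(A)$ and $s_v=t-\tau_v$. Together with (1), it gives $F_A\le rN+\varepsilon\Phi$. We also have $\Phi\le Jg+C(N+F_A)$. Taking one small $\varepsilon$ shows that $\Phi=O(N)$.

For each fixed $v$, Lemma B.1 gives
$$\xi_v(t-\tau_v)/g(t)\to e^{-\alpha Z_v}.\tag{7}$$
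In (1), use (7) for $v\le J$ and Lemma B.2 for $v>J$. Since $\Phi=O(N)$, this proves (6).

Finally, let $Y_v=\sup_s\xi_v(s)/g(s)$. These variables are i.i.d. and integrable, so $Y_v/v\to0$. Since $v\,g(t-\tau_v)\le\Phi(t)$ for $v\le N(t)$, we get $\xi_v(t-\tau_v)\le\Phi(t)Y_v/v$. This proves (5). ∎

By (5) and (7), all shares are governed by the single ratio
$$R(t)=N(t)/g(t).$$
The rest of this appendix is deterministic, on the event where Proposition B.3 holds.

**Proposition B.4.** *If $\rho\ge1$, then $R(t)\to\infty$. If $\rho<1$, then $S<\infty$ and*
$$\liminf_{t\to\infty}R(t)=c_*:=\frac{S}{r(1-\rho)}.$$

*Proof.* Let $\ell=\liminf R>0$, and suppose first that $\ell<\infty$. Fatou's lemma gives $\liminf F_A/g\ge\ell r\rho$. Divide (6) by $g$ and take limits along times where $R\to\ell$. This gives $(r+\varepsilon)\ell\ge S_A+\ell r\rho$, and hence $r\ell\ge S+\ell r\rho$. So $\ell<\infty$ forces $\rho<1$, $S<\infty$ and $\ell\ge c_*$.

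It remains to bound $\ell$ from above when $\rho<1$. Fix $\varepsilon<r(1-\rho)/2$ and a large $A$. For $t$ beyond some $t_0$,
$$(r-\varepsilon)N(t)\le S_Ag(t)+F_A(t).\tag{8}$$
The integral $\int_0^\infty e^{-\alpha t}g(t)\,dt$ is finite because $\Lambda(\alpha)$ is. Also, for every $x$,
$$\int_0^xe^{-\alpha t}F_A(t)\,dt\le r\rho\int_0^xe^{-\alpha t}N(t)\,dt.$$
Integrating (8) therefore shows that $\int_0^\infty e^{-\alpha t}N(t)\,dt<\infty$. In particular,
$$I_A:=\int_0^\infty e^{-\alpha t}N_A(t)\,dt\to0\qquad(A\to\infty).$$

Let $0<\eta<\alpha$. By (4) and continuity, we can choose $x=x(\eta)$ so that the bounded weight $w(t)=e^{\eta\min(t,x)}$ satisfies
$$\int_0^\infty(w(s)-1)e^{-\alpha s}\mu(ds)=\varepsilon.$$
Write $\langle F\rangle=\int_0^\infty(w(t)-1)e^{-\alpha t}F(t)\,dt$. Since $w$ is nondecreasing,
$$\varepsilon\le\alpha\langle\mu\rangle\le C\langle g\rangle,\tag{9}$$
where $C$ depends only on $f$. Submultiplicativity gives $w(s+s')-1\le(w(s')-1)w(s)+(w(s)-1)$, and so
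$$\langle F_A\rangle\le(r\rho+\varepsilon)\langle N\rangle+\varepsilon I_A.$$
As $\eta\to0$, we have $w\to1$ uniformly on bounded intervals. Hence (8) yields
$$(r-r\rho-2\varepsilon)\langle N\rangle\le S_A\langle g\rangle+\varepsilon I_A+o(1).$$

The quotient $\langle N\rangle/\langle g\rangle$ is a weighted average of $R$. By (9), the weight of any bounded interval in this average tends to zero with $\eta$. Using (9) once more, we obtain
$$\ell\le\frac{S_A+CI_A}{r-r\rho-2\varepsilon}<\infty.$$
Letting $A\to\infty$ and then $\varepsilon\to0$ gives $\ell\le c_*$. ∎

**Proposition B.5.** *The ratio $R(t)$ has a finite limit if and only if (C2) and (C3) hold. The limit is then $c_*$.*

*Proof.* By Proposition B.4 we may assume (C2), and the only possible limit is $c_*$. Put
$$\Gamma_A(t)=\frac1{g(t)}\int_A^{t-A}g(t-s)\,\mu(ds).$$
We have $\mu(j+1)-\mu(j)\sim\kappa(e^\alpha-1)g(j)$, and $g$ changes by a bounded factor on unit intervals. Splitting the integrals into unit intervals shows that (C3) is equivalent to $\lim_A\limsup_t\Gamma_A(t)=0$.

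Assume (C3). If $R$ is unbounded, there are times $t\to\infty$ with $R(t)=\max_{s\le t}R(s)\to\infty$. At these times,
$$F_A(t)\le N(t)\bigl(r\rho+\Gamma_A(t)+o(1)\bigr).$$
Then (6) gives $r-\varepsilon\le r\rho+\limsup_t\Gamma_A(t)$, which is false for small $\varepsilon$ and large $A$. So $R$ is bounded. With $\bar R=\limsup R$, equation (6) now gives
$$(r-\varepsilon)\bar R\le S+r\rho\bar R+(\sup R)\limsup_t\Gamma_A(t).$$
Hence $\bar R\le c_*$, and $R\to c_*$.

Conversely, assume $R\to c_*$. Then $N(s)-N(s-1)\sim c_*(1-e^{-\alpha})g(s)$. So for all large $A$ we have $N_A(s)\ge cg(s)$ when $s\ge A+1$, with $c$ independent of $A$. Equation (6) gives
$$(r+\varepsilon)c_*\ge S_A+c_*\int_0^{A+1}e^{-\alpha s}\mu(ds)+c\limsup_t\Gamma_{A+1}(t).$$
As $A\to\infty$, the first two terms on the right tend to $S+c_*r\rho=rc_*$. Since $\varepsilon$ is arbitrary, (C3) follows. ∎

## Appendix C. Superlinear rules

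Throughout this appendix we assume $f(k)\ge c(k+1)$, so that $V(k)\le C/k$. The time $\tau_\infty$ may be finite.

Let $t_k=\min_v(\tau_v+T_v(k))$ be the first time that a node has in-degree $k$. Let $v_k$ be that node, and put $n_k=N(t_k)$. We have $t_k<\tau_\infty$, because $t_k\le T_1(k)$ and the total jump rate is $O(N(t))$ while all in-degrees are below $k$. Define the *lag* of $v$ and the fluctuation of the leader's clock by
$$\Delta_v(k)=\inf_{i\ge k}\bigl(\tau_v+T_v(i)-t_i\bigr)\ge0,\qquad
\omega_k=\sup_{i\ge k}\bigl|T_{v_k}(i)-T_{v_k}(k)-H(i)+H(k)\bigr|.$$

**Lemma C.1.** *Fix $k\ge1$ and $\theta>0$.*

1. *We have $t_i-t_k\le H(i)-H(k)+\omega_k$ for $i\ge k$, and $P(\omega_k>y)\le V(k)/y^2$.*
2. *List the nodes with $\tau_v\ge t_k$ in order of birth. They satisfy $\Delta_v(k)\ge\Delta'_v$, where the $\Delta'_v$ are i.i.d. given $(E_{v_k,l})_{l\ge k}$. If $\theta^2V(k)\le1/8$, then $\mathbb Ee^{-\theta\Delta'_v}\le Cq_k(\theta)$.*
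3. *Fix $K>k$ and put $w(t)=e^{-\theta(t-t_k)^+}\mathbf 1\{t\le t_K\}$. Let $Q_v=\sum_{i\ge1}w(\tau_v+T_v(i))$ and $Q=\sum_vQ_v$. With $Y_v=\sum_{i=1}^Ke^{-\theta T_v(i)}$,*
$$\sum_{v>n_k}Q_v\le Y^*(1+Q),\qquad P(Y^*>y)\le\frac1y\sum_{i=1}^Kq_i(\theta).$$

*Proof.* At the stopping time $t_k$, the variables $(E_{v_k,l})_{l\ge k}$ and the clocks of the nodes with $\tau_v\ge t_k$ are unused. They are therefore independent and have their original laws. Also $t_i-t_k\le T_{v_k}(i)-T_{v_k}(k)$. Part 1 now follows from Kolmogorov's inequality.

For part 2, take
$$\Delta'_v=T_v(k)-\sup_{i\ge k}\sum_{k\le l<i}\frac{E_{v_k,l}-E_{v,l}}{f(l)}.$$
The two terms are independent. At the point $2\theta$, the moment generating function of each partial sum is at most $\prod_{l\ge k}(1-4\theta^2/f(l)^2)^{-1}\le e$. Doob's $L^2$ inequality gives the claim.

For part 3, only indices $i\le K$ contribute to $Q_v$, so $Q_v\le w(\tau_v)Y_v$ for $v>n_k$. The times $\tau_v$ with $v\ge2$ are distinct jump times, so $\sum_vw(\tau_v)\le1+Q$. Now apply Lemma A.1(2). ∎

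Since $q_j(\theta)=O(\theta^{-j})$ for each fixed $j$, we also have
$$\sum_{1\le i\le\theta^{20}}q_i(\theta)\le20q_1(\theta)+\theta^{20}q_{21}(\theta)\le C/\theta.\tag{10}$$

**Lemma C.2.** *Let $\psi(k)=-\log q_k(k^{1/3})$. Then $\psi(k)/\log k\to\infty$, and almost surely $k\,n_{k+1}\le e^{\psi(k)/4}$ for all large $k$.*

*Proof.* The first claim follows from $q_k(\theta)\le q_j(\theta)=O(\theta^{-j})$ for fixed $j\le k$.

Apply Lemma C.1 with $k=2^{2^l}$, $K=k^2$ and $\theta=k^{1/10}$. By (10) and Borel–Cantelli, almost surely $Y^*\le1/2$ and $\omega_k\le1/\theta$ for all large $l$. Then $Q\le Kn_k+(1+Q)/2$, so $Q\le2Kn_k+1$. For $k\le i\le K$ we also have $Q\ge(n_i-1)e^{-\theta(t_i-t_k)}$. Therefore
$$\log n_i\le\log n_k+\log(4k^2)+1+\sum_{k\le j<i}\frac{j^{1/10}}{f(j)}.$$
Adding these bounds over $l$ gives $\log n_i\le O(\log i)+\sum_{j<i}j^{1/10}/f(j)$.

On the other hand, $j^{1/3}/f(j)$ is bounded, so for every $k$,
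$$\psi(k)\ge\sum_{j<k}\log\Bigl(1+\frac{j^{1/3}}{f(j)}\Bigr)\ge c\sum_{j<k}\frac{j^{1/3}}{f(j)}.$$
Together with $\log k=o(\psi(k))$, this shows that $\log(k\,n_{k+1})=o(\psi(k))$. ∎

**Lemma C.3.** *Almost surely there is a node $v_*$ with $v_k=v_*$ for all large $k$. Every other node has $\lim_k\Delta_v(k)>0$, and*
$$\delta_k:=\sum_{v\le n_k,\ v\ne v_*}e^{-k^{1/3}\Delta_v(k)}\to0.$$

*Proof.* Define $j(v)$ by $t_{j(v)}\le\tau_v<t_{j(v)+1}$. For large $j$, Lemma C.2 places the nodes with $j(v)=j$ among the first $e^{\psi(j)/4}$ nodes born at or after $t_j$. By Lemma C.1(2), the sum of $e^{-j^{1/3}\Delta_v(j)}$ over the latter nodes has mean at most $Ce^{-3\psi(j)/4}$. This is summable in $j$, so almost surely
$$\sum_v\exp\bigl(-j(v)^{1/3}\Delta_v(j(v))\bigr)<\infty.\tag{11}$$

A node that equals some $v_k$ contributes $1$ to this sum. Hence there are finitely many such nodes. Their values $Z_v$ are distinct, so $v_k$ is eventually a fixed node $v_*$.

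For $v\ne v_*$ we have $\Delta_v(k)\to Z_v-Z_{v_*}$, which is nonnegative and nonzero. Each term of $\delta_k$ therefore tends to zero. It is bounded by the corresponding term of (11), because $j(v)\le k$ for $v\le n_k$. Dominated convergence completes the proof. ∎

**Proposition C.4.** *If also $H(k)=o(\log k)$, then almost surely $\limsup_nD_{(1)}(n)/m_n=1$.*

*Proof.* Given a large $k$, put $\theta=k^{1/3}$. The series $\sum_ie^{-\theta H(i)}$ diverges, so there is a least $K$ such that
$$B:=\sum_{k<i\le K}e^{-\theta(H(i)-H(k))}\ge e^{\psi(k)/2}.$$
Then $B\le e^{\psi(k)/2}+1$. By (2) and (10),
$$\sum_{i=1}^Kq_i(\theta)\le C/\theta+Ce^{-\psi(k)}B\to0.$$
Apply Lemma C.1 with these parameters. Both $Y^*$ and $\theta\omega_k$ tend to zero in probability, and hence almost surely along a subsequence of $k$. We work along this subsequence.

For large $k$, the node $v_*$ attains every record $t_i$ with $i\ge k$. Thus
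$$Q_{v_*}\ge B':=\sum_{k<i\le K}w(t_i)=(1+o(1))B.$$
Every other node $v\le n_k$ satisfies $Q_v\le k+e^{-\theta\Delta_v(k)}B'$. Lemmas C.1–C.3 give
$$Q-Q_{v_*}\le kn_k+\delta_kB'+Y^*(1+Q)=o(Q).$$

Finally, $w(t)=\pi([t,\infty))$ for a probability measure $\pi$ on $[t_k,t_K]$. So $Q$ is the $\pi$-average of the total number of jumps, and $Q_{v_*}$ is the $\pi$-average of the in-degree of $v_*$. At some time in $[t_k,t_K]$, the node $v_*$ therefore holds a proportion $1-o(1)$ of the edges. ∎

**Proof of Proposition 3.5.** The hypotheses imply $\phi(k)\to\infty$, so the lemmas above apply. There are $\eta>0$ and $i_0$ such that $\phi(k)\ge(1+\eta)\phi(i)$ for $i_0\le i\le\sqrt k$. Splitting the product for $q_k$ at $\sqrt k$ gives
$$-\log q_k\bigl((1-\delta)\phi(k)\bigr)\ge(1-\delta)(1+\eta/2)\log k-O(1).$$
Hence $q_k((1-\delta)\phi(k))\le Ck^{-1-\delta}$ for some $\delta\in(0,1)$. Also $\phi(k)^2V(k)\le C/k$.

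Let $k$ run over the powers of two. Lemmas C.1 and A.1(2), with Borel–Cantelli, show that almost surely the following hold for all large such $k$:

- For all $K\ge k$, we have $t_K-t_k\le(\log(K/k)+2)/\phi(k)$.
- For every $j$, the sum of $e^{-\phi(k)\Delta_v(k)}$ over the first $j$ nodes born at or after $t_k$ is at most $jk^{-1-\delta/2}$.

Put $Y_{v,k}=\sum_{i\ge1}\exp\bigl(-(1-\delta)\phi(\max(i,k))T_v(i)\bigr)$. For large $k$ these variables decrease in $k$, and their means tend to zero. So their maximal averages $Y_k^*$ tend to zero almost surely.

Consider a node $v$ with $t_k\le\tau_v<t_{2k}$, and let $i$ be its in-degree at time $t_K$, where $K\ge k$. If $i<k$, the first property gives
$$i\le C(K/k)^{1-\delta}Y_{v,k}.$$
If $i\ge k$, let $k'$ be the largest power of two not exceeding $i$. Then $\Delta_v(k)\le t_K-t_{k'}$, and the first property at $k'$ gives
$$i\le CKe^{-\phi(k)\Delta_v(k)}.\tag{12}$$
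The proof of (12) does not use the birth time of $v$. With Lemma C.3, it also shows that each fixed $v\ne v_*$ has in-degree $o(K)$ at time $t_K$.

Let $\nu_K=\max_{1\le i\le K}n_i/i$. The nodes born in $[t_k,t_{2k})$ and by time $t_K$ have labels at most $2k\nu_K$. Summing their in-degrees over the powers of two $k\ge k_0$, we obtain
$$r(n_K-1)\le K+o(K)+C\nu_KK\sum_{k_0\le k\le K}\bigl(k^{-\delta/2}+(k/K)^\delta Y_k^*\bigr).$$
The last sum is arbitrarily small, uniformly in $K$, when $k_0$ is large. It follows first that $\nu_K$ is bounded, and then that $rn_K\le(1+o(1))K$. Between $t_K$ and $t_{K+1}$, the node $v_*$ holds a proportion at least $K/(rn_{K+1})$ of the edges. Its share therefore tends to one. ∎

## Appendix D. The three phases

**Proof of Theorem 3.1.** Suppose $\alpha=\infty$. Then $f(k)\ge c(k+1)$ and $H(k)=o(\log k)$. By (2), $\Lambda(\lambda)=\infty$ for every $\lambda$, and Proposition C.4 applies.

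Suppose $0<\alpha<\infty$, so that (C1) holds. By (4), $\Lambda$ is infinite below $\alpha$. Above $\alpha$ it decreases continuously from $\Lambda(\alpha)$ to $0$. A Malthusian parameter thus exists exactly when $\rho\ge1$. Both conclusions follow from (5), (7) and Proposition B.4.

Suppose $\alpha=0$. Then $\Lambda$ is finite and continuous on $(0,\infty)$, and it decreases from $\infty$ to $0$. So a Malthusian parameter exists. Choose $A$ with $\mathbb E\xi(A)>2r$. By the strong law, $\sum_{v\le n}\xi_v(A)\ge2rn$ for large $n$, which implies $\tau_{2n}\le\tau_n+A$. Hence $\tau_n-\tau_v\le C+A\log_2(n/v)$ for all $v\le n$.

Take $\lambda=(\log2)/(2A)$ and $Y_v=\sum_{k\ge1}e^{-\lambda T_v(k)}$. Then
$$\frac{D_v(n)}n\le \frac{Y_ve^{\lambda(\tau_n-\tau_v)}}n\le C\,\frac{Y_v}v\sqrt{\frac vn}.$$
The $Y_v$ are i.i.d. and integrable, so $Y_v/v\to0$. The bound therefore tends to zero uniformly in $v\le n$. ∎

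We now let $f$ be arbitrary and deduce its regularity from convergence of the line graphs. Let $\mathcal E$ be the event that $L(G_n)$ converges to some $U_{\boldsymbol p}\ne0$.

**Lemma D.1.** *On $\mathcal E$, each node has a limiting share $x_v$. The positive $x_v$, in decreasing order, are the positive entries of $\boldsymbol p$.*

*Proof.* Take $y>0$ different from every $p_k$. By Lemma 2.3, some neighbourhood of $y$ eventually contains no share. Shares change by $O(1/n)$ per step, and new nodes have share zero. So the set of nodes with share above $y$ is eventually constant, and it has $\#\{k:p_k>y\}$ elements. Such values $y$ are dense in $(0,\infty)$, which gives both claims. ∎

**Lemma D.2.** *Suppose that $P(\mathcal E)>0$ and $H(\infty)=\infty$. Then $V(0)<\infty$. Almost surely on $\mathcal E$, for all $u\neq v$ with $x_u>0$,*
$$\lim_{t\to\infty}\frac{g(t+Z_u-Z_v)}{g(t)}=\frac{x_v}{x_u}.\tag{13}$$

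*Proof.* On $\mathcal E$ some in-degree tends to infinity. No clock makes infinitely many jumps in finite time, so $\tau_\infty=\infty$ on $\mathcal E$.

Suppose $V(0)=\infty$. For $u\ne v$, the symmetric variable $T_v(k)-T_u(k)$ has characteristic function $\prod_{i<k}(1+\theta^2/f(i)^2)^{-1}$. This tends to zero for every $\theta\ne0$. Hence $P(T_v(k)-T_u(k)<-y)\to1/2$ for every $y$. By the zero–one law,
$$\liminf_k\bigl(T_v(k)-T_u(k)\bigr)=-\infty\quad\text{almost surely.}$$
So $v$ reaches in-degree $k$ before $u$ for infinitely many $k$, and $x_v\ge x_u$ on $\mathcal E$. All limiting shares are then equal and positive, which is impossible. Thus $V(0)<\infty$.

It follows that $\xi_v(t-\tau_v)+1=g(t-Z_v+o(1))$ for each $v$. Let $\gamma^+(s)$ and $\gamma^-(s)$ be the upper and lower limits of $g(t+s)/g(t)$. These are deterministic nondecreasing functions with values in $[0,\infty]$. On $\mathcal E$, monotonicity of $g$ gives, for every $\delta>0$,
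$$\gamma^+(Z_u-Z_v-\delta)\le x_v/x_u\le\gamma^-(Z_u-Z_v+\delta).$$
The functions $\gamma^\pm$ have countably many discontinuities, and $Z_u-Z_v$ has no atoms. Letting $\delta\to0$ proves (13). ∎

**Proof of Theorem 3.3.** Clearly statement 3 implies statement 1.

*Statement 2 implies statement 3.* By Proposition B.5, $R(t)\to c_*$. By (7), node $v$ has limiting share
$$x_v=\frac{e^{-\alpha Z_v}}{rc_*}=(1-\rho)\frac{e^{-\alpha Z_v}}{S}.\tag{14}$$
These numbers are positive and distinct, and their sum is $1-\rho$. By (5), the ranked shares converge to their decreasing rearrangement. Lemma 2.3 gives statement 3 and the formula for $\sum_kp_k$.

*Statement 1 implies statement 2.* If $H(\infty)<\infty$, a node of unbounded degree must satisfy $Z_v+H(\infty)=\tau_\infty$. At most one node does so, which contradicts statement 1. Hence $H(\infty)=\infty$, and Lemma D.2 applies.

The set of $s$ for which $g(t+s)/g(t)$ has a limit in $(0,\infty)$ is a subgroup of $\mathbb R$. By (13), for some pair $u\ne v$ it contains $Z_u-Z_v$ with positive probability. The subgroup is therefore uncountable, and hence dense.

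On this subgroup, the logarithm of the limit is additive and nondecreasing, so it equals $\alpha s$ for some $\alpha\in[0,\infty)$. By monotonicity, $g(t+s)/g(t)\to e^{\alpha s}$ for every $s$. If $\alpha=0$, then (13) makes all limiting shares equal and positive, which is impossible. This proves (C1).

On $\mathcal E$, some node has a positive limiting share. By (7), $R(t)$ then has a finite limit. Proposition B.5 gives (C2) and (C3). ∎

**Proof of Theorem 3.4.** If a limit with $p_2>0$ has positive probability, then Theorem 3.3 shows that the second outcome is almost sure. The stated criterion for this follows from Lemma A.2.

Otherwise, we may assume that a limit with $p_1>0=p_2$ has positive probability, since the only remaining limit is $U=0$. We claim that $f(k)\ge c(k+1)$ and $H(k)=o(\log k)$.

If $H(\infty)<\infty$, the claim follows from $(k+1)/f(k)\le H(\infty)$. If $H(\infty)=\infty$, apply (13) with $x_v=0$. This gives some $s>0$ with $g(t+s)/g(t)\to\infty$. Consequently $t^{-1}\log g(t)\to\infty$, which means $H(k)=o(\log k)$. For large $k$ it also gives
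$$k/f(2k)\le H(2k)-H(k)\le s,$$
and the claim follows by monotonicity.

By Proposition C.4, almost surely any limit of $L(G_n)$ has $p_1=1$. ∎

## Appendix E. Top-$k$ degrees and estimating $U$

**Proof of Theorem 4.1.** Part 1 follows from (5) and (14), since the limiting shares are distinct. The ratio $p_1/p_2$ equals one of the countably many variables $e^{\alpha(Z_v-Z_u)}$ with $u\ne v$. None of these has an atom, so neither does $p_1/p_2$.

Since $v=N(\tau_v)\sim c_*g(\tau_v)$ and $g(H(v))=v+1$, condition (C1) gives
$$\tau_v=H(v)-\alpha^{-1}\log c_*+o(1).\tag{15}$$
By (3), $\tau_n-\tau_v=\alpha^{-1}\log(n/v)+o(1)$, uniformly for $\delta n\le v\le n$ with $\delta>0$ fixed. Now $D_v(n)\ge k$ exactly when $T_v(k)\le\tau_n-\tau_v$. Split the labels into blocks of length $\delta n$, apply the strong law in each block, and let $\delta\to0$. The proportion of nodes with in-degree at least $k$ tends to
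$$\int_0^1P\bigl(T(k)\le-\alpha^{-1}\log x\bigr)\,dx=\mathbb Ee^{-\alpha T(k)}=q_k.$$
This proves part 2.

For part 3, let $X(t)=\#\{v:H(v)+M_v\le t\}$. This is a sum of independent indicators. By the domination in Lemma B.1,
$$\mathbb EX(t)=\mathbb E\,g\bigl((t-M)^+\bigr)+O(1)\sim\kappa g(t).$$
The variance is at most the mean, and $g$ grows exponentially. Chebyshev's inequality and Borel–Cantelli give $X(t)\sim\kappa g(t)$ almost surely along $t\in\delta\mathbb N$, for each rational $\delta>0$. Monotonicity extends this to all $t\to\infty$.

By (15), it follows that $\#\{v:Z_v\le t\}\sim\kappa c_*g(t)$. The $k$th smallest of the $Z_v$ is therefore $H(k)-\alpha^{-1}\log(\kappa c_*)+o(1)$. When we substitute this into (14), the random constant $c_*$ cancels:
$$p_k\sim\frac{\kappa e^{-\alpha H(k)}}r\sim\frac{q_k}r.$$
The last step is Lemma B.1. ∎

**Proof of Corollary 5.1.** Since $k_n\to\infty$, the lower limit of the share of the top $k_n$ nodes is at least $\sum_kp_k=1-\rho$. For each fixed $K$, the other nodes receive at least
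$$\sum_v\min(D_v(n),K)-Kk_n=n\sum_{k=1}^Kq_k+o(n)$$
edges, by Theorem 4.1. Letting $K\to\infty$ shows that their share has lower limit at least $\rho$. This proves the first limit, and the second follows from it.

The asymptotic formula for the tail sums follows from part 3 of Theorem 4.1. By (3) and Lemma B.1, the summable sequence $q_k$ is regularly varying with index $-1$. Its tail sums are slowly varying by Karamata's theorem. ∎
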